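# The High-Power Sum-Capacity of the MIMO Gaussian MAC and BC with Feedback for Any Subset of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-user multi-antenna Gaussian broadcast channel (BC) with independent noises and its dual multi-access channel (MAC) under a total power constraint $P$. An arbitrary subset of the users has perfect feedback links. For all fixed channel matrices, we determine the sum-capacities of both channels up to a gap of $O(\log\log P/\log P)$ as $P\to\infty$. Both are given by the same convex program, and linear-feedback schemes achieve them within this gap.

As a consequence, the gap to full cooperation vanishes if and only if the users with feedback form a vertex cover of an explicit graph. In particular, $K-1$ links always suffice.

When the central terminal has one antenna and some but not all links are present, the order $\log\log P/\log P$ is exact for linear-feedback schemes. If moreover there is only one link, we find the leading constant. It follows that linear feedback is strictly suboptimal at high power on the two-user scalar MAC with one-sided feedback.

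## I. Introduction

Feedback lets the users of a Gaussian MAC or BC recover part of the gain that they would obtain by pooling their antennas. In some cases they recover all of it as the power grows. For the scalar MAC this follows from the schemes of Ozarow [2] for two users and of Kramer [3] for $K$ symmetric users. For the scalar BC it is known for two receivers [4], [5] and for $K$ symmetric receivers [6]. All these schemes give a feedback link to every user.

Less is known when some links are missing. One link enlarges the capacity region of the two-user BC [7]–[9]. On the two-user MAC, one link suffices for the nonlinear Cover–Leung scheme [10]–[13].

Belhadj Amor, Steinberg, and Wigger [1] proved that linear-feedback schemes achieve the same rates on a multi-input multi-output (MIMO) BC and on its dual MAC. They also observed that the duality survives the removal of a feedback link. Their description of the common region involves inner codes of unbounded length, and they do not evaluate it for partial feedback.

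Their result attaches one rate region to each set of links, and so suggests a question: *how much of the cooperation gain does a given set of links provide, and which sets provide all of it?*

We answer this question at high power, for any number of users and any fixed channel matrices. The answer is the MIMO capacity formula with one added constraint: the users without feedback must be uncorrelated with each other (Theorem 1). The formula is an upper bound for all codes on both channels, and linear-feedback schemes approach it. Thus MAC-BC duality holds asymptotically for the unrestricted sum-capacities. To our knowledge the result is new already for the two-user scalar BC with one link, and for general $K$-user MIMO BCs with all links.

Our schemes use a strictly causal matrix that imitates *instantaneous* feedback on average, except in two directions. We nest finitely many inner codes built from such matrices. The resulting gap decays slowly. With one central antenna and some but not all links present, no linear-feedback scheme improves its order (Theorem 2).

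Section II collects notation and tools. Sections III and IV describe the two channels. Section V states the results and presents the schemes. Sections VI and VII extend them to rate regions and to feedback on individual antennas. Section VIII contains the main proofs.

## II. Notation and Preliminaries

All matrices are real and logarithms are natural. We write $e_j$ for a standard basis vector, $\|\cdot\|_F$ for the Frobenius norm, and $\succeq$ for the positive semidefinite order. Let $\mathcal K=\{1,\dots,K\}$, let $R(\mathcal S)=\sum_{i\in\mathcal S}R_i$, and set
$$\delta_P\triangleq\frac{\log\log P}{\log P}.$$
Constants in $O(\cdot)$ may depend on the channel and on other fixed parameters, but not on $P$.

We use three standard results.

1. *Duality without feedback* [14]–[16]. Under a total power constraint and identity noise covariances, the BC with matrices $H_i$ and the MAC with matrices $H_i^{\mathsf T}$ have the same capacity region. This region is the union of the MAC polymatroids of independent Gaussian inputs.
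2. *Connectivity* [18, Ch. 4]. A *circuit* of a finite family of vectors is a minimal linearly dependent subfamily. Call two members *connected* if they are the same member or lie in a common circuit. This is an equivalence relation, and the span of the family is the direct sum of the spans of its classes.
3. *Matrix inequalities* [19]. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks (Fischer). If $A-A'$ has rank at most one, the decreasingly ordered singular values satisfy $\sigma_{k+1}(A)\le\sigma_k(A')$.

The following matrices come from pole placement in companion form. They illustrate Horn's converse [20] to Weyl's inequalities. Let $J$ be the $m\times m$ shift, with $Je_k=e_{k+1}$ for $k<m$ and $Je_m=0$.

**Note 1.** Fix $\beta\neq-1$ and let $\gamma=1+\beta$.

(a) For $m\ge3$ and $0<\epsilon\le1$, there is a vector $u$ with $\|u\|\le(1+|\beta|/\epsilon)^m$ such that
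$$N=\beta I+\epsilon J+ue_m^{\mathsf T}\tag{1}$$
is nilpotent. Hence $N$ is strictly lower triangular in some orthonormal basis.

(b) Take $\epsilon=1/m$. Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $I+N$, let $w_1,\dots,w_m$ be corresponding orthonormal right singular vectors, and let $\alpha_k=w_k^{\mathsf T}Nw_k$. As $m\to\infty$,
$$\sum_{k=2}^{m-1}\alpha_k=m\beta+O(1),\qquad \sum_{k=2}^{m-1}\|Nw_k\|^2=m\beta^2+O(1),\tag{2}$$
$$\log(\sigma_1\sigma_m)=-m\log|\gamma|+O(1),\qquad \log\|N\|_F\le m\log m+O(m).\tag{3}$$

*Proof.* See Appendix A. ∎

## III. MIMO Gaussian BC with Partial Feedback

### A. Setup

A transmitter with $\kappa$ antennas sends independent uniform messages $M_1,\dots,M_K$ of rates $R_1,\dots,R_K$ over $n$ channel uses. Receiver $i$ has $\nu_i$ antennas and observes
$$Y_{i,t}=H_iX_t+Z_{i,t}.$$
The $\nu_i\times\kappa$ matrices $H_i$ are fixed, nonzero, and known to all terminals. The noise vectors are standard Gaussian and independent across receivers and time.

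Only the receivers in a set $\mathcal F\subseteq\mathcal K$ feed back their outputs. Thus $X_t$ is a function of the messages and of $\{Y_{i,\tau}:i\in\mathcal F,\ \tau<t\}$. The inputs satisfy $\sum_t\mathbf E\|X_t\|^2\le nP$.

Rates are achievable if each receiver can decode its own message with average error probability tending to zero. We denote the sum-capacity by $C^{\rm fb}_{\rm BC}(P)$.

### B. Linear-feedback schemes

As in [1], a scheme has *linear feedback* if
$$X_t=W_t+\sum_{i\in\mathcal F}\sum_{\tau<t}A_{i,\tau,t}Y_{i,\tau}.$$
Here the $A_{i,\tau,t}$ are fixed matrices and $W_t$ is any function of the messages. The decoders are unrestricted.

### C. Previous Results

Gastpar, Lapidoth, Steinberg, and Wigger [5] found the high-power sum-capacity of the two-user scalar BC with both links, for every noise correlation. They extend it to one link when the noises are perfectly correlated or anticorrelated, since the missing output can then be computed. For independent noises and one link, achievable rates are given in [7]–[9].

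## IV. MIMO Gaussian MAC with Partial Feedback

### A. Setup

Transmitter $i$ has $\nu_i$ antennas and knows $M_i$. The receiver wants all messages and observes
$$Y_t=\sum_{i=1}^KH_i^{\mathsf T}X_{i,t}+Z_t=GX_t+Z_t,$$
where the $Z_t$ are i.i.d. standard Gaussian vectors. Here $H$ stacks $H_1,\dots,H_K$, the matrix $G$ is $H^{\mathsf T}$, and $X_t\in\mathbb R^\nu$ stacks the inputs, with $\nu=\sum_i\nu_i$.

Only the transmitters in $\mathcal F$ observe the past outputs. The power constraint is again $\sum_t\mathbf E\|X_t\|^2\le nP$, and the sum-capacity is denoted $C^{\rm fb}_{\rm MAC}(P)$.

The columns $g_1,\dots,g_\nu$ of $G$ correspond to the users' antennas. A *feedback antenna* is an antenna of a user in $\mathcal F$.

### B. Linear-feedback schemes

A scheme has linear feedback if
$$X_{i,t}=V_{i,t}+\sum_{\tau<t}C_{i,\tau,t}Y_\tau,$$
where $V_{i,t}$ is any function of $M_i$, and $C_{i,\tau,t}=0$ for $i\notin\mathcal F$.

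### C. Previous Results

The linear-feedback capacity regions of the two channels coincide [1]; see Proposition 1 below. We write $\mathcal C^{\rm lin}(P)$ for the common region and $C^{\rm lin}(P)$ for its largest sum-rate.

For two scalar users with both links, linear feedback achieves capacity [2]. With one link, the Cover–Leung rates are achievable [11]–[13]. For squared gains $a,b$, powers $P_1,P_2$, and any $\theta\in[0,1]$, they include all pairs with
$$\begin{aligned}R_1&\le\tfrac12\log(1+\theta aP_1),\qquad R_2\le\tfrac12\log(1+\theta bP_2),\\ R_1+R_2&\le\tfrac12\log\big(1+aP_1+bP_2+2(1-\theta)\sqrt{abP_1P_2}\big).\end{aligned}\tag{4}$$

## V. Main Results

### A. The High-Power Sum-Capacity

For nonempty $\mathcal S\subseteq\mathcal K$, let $H_{\mathcal S}$ stack the matrices $H_i$, $i\in\mathcal S$, and let $r_{\mathcal S}$ be its rank. Let $\mathcal Q_{\mathcal S}$ be the cone of positive semidefinite block matrices $(Q_{jk})_{j,k\in\mathcal S}$, with blocks of size $\nu_j\times\nu_k$, such that
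$$Q_{jk}=0\quad\text{for all distinct }j,k\in\mathcal S\setminus\mathcal F.\tag{5}$$
Define
$$U_{\mathcal S}(P)\triangleq\max_{Q\in\mathcal Q_{\mathcal S},\ \operatorname{tr}Q\le P}\ \tfrac12\log\det\big(I+H_{\mathcal S}^{\mathsf T}QH_{\mathcal S}\big),\qquad U(P)\triangleq U_{\mathcal K}(P).\tag{6}$$

**Theorem 1.** For all $H_1,\dots,H_K$ and $\mathcal F$, there are constants $c$ and $P_0$ such that for $P\ge P_0$,
$$U(P)-c\,\delta_P\ \le\ C^{\rm lin}(P)\ \le\ C^{\rm fb}_{\rm BC}(P)\ \le\ U(P).$$
The same holds with $C^{\rm fb}_{\rm MAC}$ in place of $C^{\rm fb}_{\rm BC}$.

*Proof.* Apply Propositions 1 and 2 and Corollary 4 ahead with $\mathcal S=\mathcal K$. ∎

Let $C_{\rm coop}(P)$ be the capacity of the point-to-point channel with matrix $H$. Let $\Pi$ be the orthogonal projector of $\mathbb R^\nu$ onto the column space of $H$. Form a graph on $\mathcal K$ by joining $j\ne k$ whenever the block $\Pi_{jk}$ is nonzero.

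**Corollary 1.** For each of the three sum-capacities, the gap to $C_{\rm coop}(P)$ has a limit as $P\to\infty$. The limit is zero if and only if $\mathcal F$ contains an endpoint of every edge of this graph. In particular, it is zero whenever $|\mathcal F|\ge K-1$.

*Proof.* See Appendix B. ∎

When $\kappa=1$, the matrices $H_i$ are vectors $h_i$. In this case put
$$a=\sum_{i\in\mathcal F}\|h_i\|^2,\qquad b=\max_{j\notin\mathcal F}\|h_j\|^2,$$
with $b=0$ if $\mathcal F=\mathcal K$.

**Corollary 2.** If $\kappa=1$, then $U(P)=\frac12\log(1+(a+b)P)$, and all three sum-capacities equal $U(P)-O(\delta_P)$.

*Proof.* Suppose the users in $\mathcal F$ have total power $P_1$ and the others have $P_2$. By (5), the received signal power is at most $(\sqrt{aP_1}+\sqrt{bP_2})^2\le(a+b)P$. Coherent beamforming by $\mathcal F$ and the strongest remaining user gives equality. ∎

For example, with scalar unit gains, $q<K$ links multiply the effective power by $q+1$ in the limit.

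The next theorem shows that the order $\delta_P$ in the bound on $C^{\rm lin}$ cannot be improved in general.

**Theorem 2.** Let $\kappa=1$ and $\emptyset\neq\mathcal F\neq\mathcal K$. Then
$$\liminf_{P\to\infty}\frac{U(P)-C^{\rm lin}(P)}{\delta_P}\ \ge\ \frac12\log\Big(1+\frac ba\Big).\tag{7}$$
If in addition $|\mathcal F|=1$, then
$$C^{\rm lin}(P)=\frac12\log\big(1+(a+b)P\big)-\Big(\frac12\log\Big(1+\frac ba\Big)+o(1)\Big)\frac{\log\log P}{\log P}.\tag{8}$$

*Proof.* See Section VIII-E. ∎

For two scalar users, either link thus gives the same limit. The second term of (8) favors giving the link to the stronger user.

**Corollary 3.** On the two-user scalar MAC with exactly one link, $C^{\rm lin}(P)<C^{\rm fb}_{\rm MAC}(P)$ for all sufficiently large $P$.

*Proof.* In (4), take $P_1=aP/(a+b)$, $P_2=bP/(a+b)$, and $\theta=P^{-1/4}$. The individual bounds add up to $\frac34\log P+O(1)$, so the sum bound is achievable for large $P$. It equals $U(P)-O(P^{-1/4})$. Compare with (7). ∎

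### B. Linear-Feedback Schemes that Approach the Sum-Capacity

#### 1) Inner codes and an outer bound

Let $G^{\rm B}=I_\eta\otimes G$. Let $\mathcal D_\eta$ be the set of strictly lower block-triangular $\eta\nu\times\eta\kappa$ matrices, with $\nu\times\kappa$ blocks, whose nonzero rows all belong to feedback antennas.

**Definition 1.** An *inner code* consists of a length $\eta$, a matrix $D\in\mathcal D_\eta$, and a centered Gaussian vector $V\in\mathbb R^{\eta\nu}$. The users' parts $V_1,\dots,V_K$ are independent of each other and of the stacked noise $Z$. The stacked inputs are
$$X=V+D(G^{\rm B}V+Z).\tag{9}$$
The *input covariance* and the *rate function* of the code are
$$\Gamma=\frac1\eta\sum_{t=1}^\eta\mathbf E[X_tX_t^{\mathsf T}],\qquad \rho(\mathcal T)=\frac1{2\eta}\log\det\Big(I+\sum_{i\in\mathcal T}(I_\eta\otimes H_i^{\mathsf T})\operatorname{Cov}(V_i)(I_\eta\otimes H_i)\Big).$$

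**Proposition 1** (after [1]). The linear-feedback capacity region of either channel is the closure of the union of the polymatroids
$$\{R\ge0:\ R(\mathcal T)\le\rho(\mathcal T)\text{ for all }\mathcal T\subseteq\mathcal K\}$$
over all inner codes with $\operatorname{tr}\Gamma\le P$. In particular, $C^{\rm lin}(P)$ is the supremum of $\rho(\mathcal K)$ over these codes.

*Proof.* The cases $\mathcal F=\mathcal K$ and $K=2$ are treated in [1]. Section VIII-A repeats that argument for general $\mathcal F$. ∎

**Proposition 2.** For every $P>0$, all achievable rates on either channel satisfy $R(\mathcal S)\le U_{\mathcal S}(P)$ for every nonempty $\mathcal S$.

*Proof.* See Section VIII-B. ∎

#### 2) Attainable covariance matrices

Fix $\mathcal S$ and write $r=r_{\mathcal S}$. Let $\mathcal V$ be the $r$-dimensional span of the columns $g_j$ of the users in $\mathcal S$. We pad matrices indexed by the antennas of $\mathcal S$ with zeros to size $\nu\times\nu$. For such a matrix $Q\succeq0$, let
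$$f(Q)=\tfrac12\log\det\big(GQG^{\mathsf T}|_{\mathcal V}\big),\qquad f^\star=\max\{f(Q):Q\in\mathcal Q_{\mathcal S},\ \operatorname{tr}Q\le1\}.$$
The value $f^\star$ is finite. Adding $I/P$ inside the determinant changes the determinant by $O(1/P)$, uniformly over $\operatorname{tr}Q\le1$. Hence
$$U_{\mathcal S}(P)=\tfrac r2\log P+f^\star+O(1/P).\tag{10}$$

**Definition 2.** A matrix $Q\succeq0$ supported on the antennas of $\mathcal S$, with $f(Q)$ finite, is *attainable* if for all large $P$ there is an inner code with
$$\Gamma=P\big(Q+O(\delta_P)\big),\tag{11a}$$
$$\rho(\mathcal S)\ge\tfrac r2\log P+f(Q)-O(\delta_P),\tag{11b}$$
$$\rho(\mathcal T)\ge\tfrac{r_{\mathcal T}}2\log P-O(\log\log P)\quad\text{for all nonempty }\mathcal T\subseteq\mathcal K.\tag{11c}$$

Every diagonal $Q$ of this kind is attainable: take $\eta=1$, $D=0$, and $\operatorname{Cov}(V)=P(Q+\delta_PI)$.

**Definition 3.** Let $\mathcal B$ be a set of antennas of $\mathcal S$ whose columns form a basis of $\mathcal V$, and let $\ell\in\mathcal B$ be a feedback antenna. Let $v\in\mathcal V$ satisfy $v^{\mathsf T}g_\ell=1$ and $v^{\mathsf T}g_j=0$ for $j\in\mathcal B\setminus\{\ell\}$. For $\beta\ne-1$, the matrix
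$$L=I+\beta\Phi,\qquad \Phi=e_\ell v^{\mathsf T}G,$$
is called *elementary*.

Apart from noise, $L$ describes antenna $\ell$ adding $\beta v^{\mathsf T}Y_t$ to its input at the same time $t$. This is not causal, but an inner code can reproduce its effect on both covariance and rate.

**Proposition 3.** If $Q$ is attainable and $L$ is elementary, then $LQL^{\mathsf T}$ is attainable.

*Proof.* See Section VIII-C. ∎

**Proposition 4.** After an orthogonal change of coordinates at each user without feedback, some maximizer in the definition of $f^\star$ has the form $LQ_0L^{\mathsf T}$. Here $Q_0\succeq0$ is diagonal, $f(Q_0)$ is finite, and $L$ is a finite product of elementary matrices.

*Proof.* See Section VIII-D. ∎

**Corollary 4.** There is a constant $c$ such that, for every nonempty $\mathcal S$ and all large $P$, some inner code satisfies
$$\operatorname{tr}\Gamma\le P,\qquad\rho(\mathcal S)\ge U_{\mathcal S}(P)-c\delta_P,\qquad\rho(\mathcal T)\ge U_{\mathcal T}(P)-c\log\log P\quad\text{for all nonempty }\mathcal T.$$

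*Proof.* Rotations at the users affect neither rates nor power. By Propositions 3 and 4, a maximizer is attainable; the number of elementary factors does not depend on $P$. The resulting codes have power at most $P(1+c'\delta_P)$ for some $c'$. For large $P$, the code designed for $P/(1+2c'\delta_P)$ therefore has power at most $P$. Now compare (11b) and (11c) with (10), which holds for every subset. ∎

## VI. Extension I: Rate Regions

The bounds of Proposition 2 are asymptotically tight wherever only one of them is nearly active.

**Theorem 3.** The capacity regions of both channels lie in the polytope
$$\{R\ge0:\ R(\mathcal S)\le U_{\mathcal S}(P)\text{ for all nonempty }\mathcal S\}.$$
Conversely, there is a channel-dependent constant $c$ such that for all large $P$, the region $\mathcal C^{\rm lin}(P)$ contains every $R\ge0$ that meets one of the constraints $R(\mathcal S)\le U_{\mathcal S}(P)$ with slack at least $c\delta_P$ and all the others with slack at least $c\log\log P$.

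*Proof.* Combine Propositions 1 and 2 with Corollary 4. ∎

## VII. Extension II: Feedback on Individual Antennas

Let now any subset of the $\nu$ user antennas be designated as feedback antennas. On the BC, only their outputs are fed back. On the MAC, only their inputs may depend on past outputs. Replace (5) by the requirement that an entry of $Q$ vanish whenever it links two non-feedback antennas of different users.

**Theorem 4.** With this change, Theorems 1 and 3 remain valid.

*Proof.* Propositions 1 and 3 use only the set of feedback antennas. In Proposition 4, rotate only the non-feedback antennas of each user. The proof of Proposition 2 uses two properties of the entries forced to vanish. They link independent MAC inputs, and none lies within the union of the feedback antennas and the antennas of one user. Both properties still hold. ∎

## VIII. Proofs

### A. Proof of Proposition 1

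Over $\eta$ uses of the MAC, linear-feedback encoders produce $X=V+CY$ with $C\in\mathcal D_\eta$. The map
$$C\mapsto D=C(I-G^{\rm B}C)^{-1}$$
is a bijection of $\mathcal D_\eta$, with inverse $C=D(I+G^{\rm B}D)^{-1}$. It brings the inputs into the form (9), and $Y$ is an invertible function of $G^{\rm B}V+Z$.

Centering $V$ shifts $Y$ by a constant and does not increase the power. Let $\Omega_i\succ0$ be the principal submatrix of $(I+DG^{\rm B})^{\mathsf T}(I+DG^{\rm B})$ belonging to user $i$. For centered $V$,
$$\mathbf E\|X\|^2=\sum_i\mathbf E[V_i^{\mathsf T}\Omega_iV_i]+\|D\|_F^2.$$
The block is thus one use of a MAC without feedback, with matrices $(I_\eta\otimes H_i^{\mathsf T})\Omega_i^{-1/2}$ and total power $\eta P-\|D\|_F^2$.

On the BC, list the $\eta$ channel uses in reverse order. A linear-feedback encoder then reads $X=W+C^{\mathsf T}Y$ with $C\in\mathcal D_\eta$. Equivalently, $X=\tilde W+D^{\mathsf T}Z$, where $\tilde W$ is an invertible function of $W$. The effective noise is $(I+DG^{\rm B})^{\mathsf T}Z$, whose covariance at Receiver $i$ is $\Omega_i$. After whitening, the block is one use of a BC without feedback, with matrices $\Omega_i^{-1/2}(I_\eta\otimes H_i)$ and the same power.

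By duality without feedback, these two channels have the same capacity region. Divided by $\eta$, it is the union of the stated polymatroids for this $D$. Coding over many blocks achieves it.

Conversely, a linear-feedback code of length $n$ is one use of such a channel with $\eta=n$. By Fano's inequality, $n(R_i-o(1))$ is at most the mutual information between $M_i$ and the outputs of its receiver. These mutual informations are simultaneously achievable on the block channel, by random coding with the independent $M_i$ as code symbols. Hence $R$ lies in the stated closure. ∎

### B. Proof of Proposition 2

*MAC.* The inputs outside $\mathcal S$ at time $t$ are determined by $M_{\mathcal S^c}$ and $Y^{t-1}$. Fano's inequality gives
$$nR(\mathcal S)-o(n)\le I(M_{\mathcal S};Y^n|M_{\mathcal S^c})\le\sum_t\tfrac12\log\det\big(I+H_{\mathcal S}^{\mathsf T}\operatorname{Cov}(X_{\mathcal S,t})H_{\mathcal S}\big).$$
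Users without feedback have independent inputs, so each covariance lies in $\mathcal Q_{\mathcal S}$. Concavity gives the claim.

*BC.* We use Sato's bound [17] with a noise derived from the dual MAC, as in [14], [15]. With feedback, the joint law of each receiver's noise and the fed-back noises must be preserved. This requirement also appears in [9, Thm. 4].

Let $Q$ attain (6), and put $A=(I+H_{\mathcal S}^{\mathsf T}QH_{\mathcal S})^{-1}$. A small positive multiple of $I$ is strictly feasible, so the KKT conditions hold:
$$H_{\mathcal S}AH_{\mathcal S}^{\mathsf T}+\Psi=\lambda I+\Delta,\qquad\Psi\succeq0,\qquad\operatorname{tr}(\Psi Q)=0,\qquad\lambda(P-\operatorname{tr}Q)=0.$$
Here $\Delta$ is symmetric and supported on the blocks in (5). Taking the trace shows that $\lambda>0$. Multiplying by $Q$ and taking the trace gives
$$\lambda P=\operatorname{tr}\big(A(A^{-1}-I)\big)=\kappa-\operatorname{tr}A.\tag{12}$$

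Replace the noises of the receivers in $\mathcal S$ by $H_{\mathcal S}Z'_t+Z''_t$, where $Z'_t\sim\mathcal N(0,A/\lambda)$ and $Z''_t\sim\mathcal N(0,\Psi/\lambda)$ are new independent i.i.d. sequences. The new noise covariance is $I+\Delta/\lambda$.

The outputs of Receiver $j$ are a function of the messages and of the noises of the users in $\mathcal F\cup\{j\}$. The joint law of these noises is unchanged, and therefore so is the error probability of each receiver.

Let $Y'_t=X_t+Z'_t$ and $\Xi=(M_{\mathcal S^c},Z_{\mathcal S^c}^n,Z''^n)$. The outputs of $\mathcal S$ are determined by $(Y'^n,\Xi)$. Also, $X_t$ is determined by $(M_{\mathcal S},\Xi,Y'^{t-1})$, which is independent of $Z'_t$. Hence
$$\begin{aligned}nR(\mathcal S)-o(n)&\le I(M_{\mathcal S};Y'^n|\Xi)\le\sum_t\big(h(Y'_t)-h(Z'_t)\big)\\&\le\frac12\sum_t\Big(\log\det\big(\lambda\mathbf E[X_tX_t^{\mathsf T}]+A\big)-\log\det A\Big)\\&\le\frac n2\big(\lambda P+\operatorname{tr}A-\kappa\big)+nU_{\mathcal S}(P).\end{aligned}$$
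The last step uses $\log\det\Sigma\le\operatorname{tr}(\Sigma-I)$. The first term in the last line vanishes by (12). ∎

### C. Proof of Proposition 3

Let $L,\Phi,\mathcal B,\ell,v,\beta$ be as in Definition 3, and let $\gamma=1+\beta$. We have $GL=(I+\beta g_\ell v^{\mathsf T})G$. The first factor maps $\mathcal V$ to itself with determinant $\gamma$, so
$$f(LQL^{\mathsf T})=f(Q)+\log|\gamma|.\tag{13}$$

Take $m=\lfloor1/(4\delta_P)\rfloor$. Take $N,\sigma_k,w_k,\alpha_k$ from Note 1(b), written in an orthonormal basis in which $N$ is strictly lower triangular. By (3), $\|N\|_F^2\le P^{1/2+o(1)}$.

*Construction.* We combine $m$ independent inner codes $(\eta,D_k,V^{(k)})$, with input covariances $\Gamma_k$ and rate functions $\rho_k$. For $1<k<m$, they are copies of a code that satisfies (11) for $Q$; call its covariance $\Gamma$. For $k\in\{1,m\}$, we set $D_k=0$ and let $V^{(k)}$ be i.i.d. over time with the diagonal covariance
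$$\Gamma_k=P\Big(\sigma_k^{-2}e_\ell e_\ell^{\mathsf T}+\sum_{j\in\mathcal B\setminus\{\ell\}}e_je_j^{\mathsf T}\Big).\tag{14}$$

Index $\eta m$ channel uses by pairs $(t,s)$ in lexicographic order, with $1\le t\le\eta$ and $1\le s\le m$. The vectors $Z^{(k)}_t=\sum_sw_k(s)Z_{t,s}$ are i.i.d. standard Gaussian. Let $X^{(k)}$ be the inputs (9) of code $k$ with noise $Z^{(k)}$, and let $Y_t^{(k)}=GX_t^{(k)}+Z_t^{(k)}$. Define
$$V_{t,s}=\sum_kw_k(s)V_t^{(k)},\qquad X_{t,s}=\sum_k\Big(w_k(s)X_t^{(k)}+(Nw_k)(s)\,e_\ell v^{\mathsf T}Y_t^{(k)}\Big).\tag{15}$$
The users' parts of $V$ are independent.

*Causality.* Write $Y^0_{t,s}=GV_{t,s}+Z_{t,s}$. Then $GV_t^{(k)}+Z_t^{(k)}=\sum_sw_k(s)Y^0_{t,s}$. By (9), the vector
$$E_{t,s}=\sum_kw_k(s)\big(X_t^{(k)}-V_t^{(k)}\big)$$
is therefore a linear function of $\{Y^0_{t',s'}:t'<t\}$, and it is supported on feedback antennas. Since $\sum_kw_k(s)Y_t^{(k)}=Y^0_{t,s}+GE_{t,s}$, equation (15) becomes
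$$X_{t,s}=V_{t,s}+E_{t,s}+e_\ell v^{\mathsf T}\sum_{s'<s}N_{ss'}\big(Y^0_{t,s'}+GE_{t,s'}\big).$$
This has the form (9) with a matrix in $\mathcal D_{\eta m}$. So (15) defines an inner code. Denote its covariance by $\Gamma'$ and its rate function by $\rho'$.

*Covariance.* The $m$ summands of $X_{t,s}$ in (15) are independent and centered, and $X_t^{(k)}$ is independent of $Z_t^{(k)}$. Averaging over $(t,s)$ gives
$$\Gamma'=\frac1m\sum_{k=1}^m\Big[\Gamma_k+\alpha_k(\Phi\Gamma_k+\Gamma_k\Phi^{\mathsf T})+\|Nw_k\|^2\,\Phi\Gamma_k\Phi^{\mathsf T}\Big]+\frac{\|N\|_F^2\|v\|^2}{m}e_\ell e_\ell^{\mathsf T}.$$
The last term is $o(P/m)$. By (2), the brackets with $1<k<m$ add up to $mL\Gamma L^{\mathsf T}+O(P)$.

For $k\in\{1,m\}$, use $\Phi e_\ell=e_\ell$, $\Phi e_j=0$ for $j\in\mathcal B\setminus\{\ell\}$, and $1+2\alpha_k+\|Nw_k\|^2=\sigma_k^2$. By (14), each of these two brackets equals $P\sum_{j\in\mathcal B}e_je_j^{\mathsf T}$. Thus
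$$\Gamma'=L\Gamma L^{\mathsf T}+O(P/m),$$
which is (11a) for $LQL^{\mathsf T}$.

*Rates.* The map from $(V^{(k)})_k$ to $V$ is orthogonal and acts only on the time index. Hence $\rho'=\frac1m\sum_k\rho_k$. Dropping the two outer terms gives (11c), because $(\log P)/m=O(\log\log P)$.

For $k\in\{1,m\}$, (14) gives
$$\rho_k(\mathcal S)\ge f(\Gamma_k)=\tfrac r2\log P-\log\sigma_k+O(1).$$
Therefore, by (3),
$$\begin{aligned}\rho'(\mathcal S)&\ge\frac{m-2}m\Big(\frac r2\log P+f(Q)-O(\delta_P)\Big)+\frac{r\log P-\log(\sigma_1\sigma_m)+O(1)}m\\&\ge\frac r2\log P+f(Q)+\log|\gamma|-O(\delta_P).\end{aligned}$$
By (13), this is (11b) for $LQL^{\mathsf T}$. ∎

### D. Proof of Proposition 4

*Step 1: Reduction to connected columns.* Take a maximizer $Q^\star$. Rotate the coordinates of each user without feedback so that its diagonal block of $Q^\star$ is diagonal. Then $Q^\star$ lies in the cone $\mathcal Q^\circ\subseteq\mathcal Q_{\mathcal S}$ in which all non-feedback *antennas* are pairwise uncorrelated. We may therefore maximize over $\mathcal Q^\circ$.

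Discard the antennas outside $\mathcal S$ and those with zero columns, and identify $\mathcal V$ with $\mathbb R^r$. Split the remaining columns into connected classes. In a basis of $\mathbb R^r$ adapted to these classes, $G$ is block diagonal. This change of basis adds a constant to $f$. It does not alter the elementary matrices, because $v^{\mathsf T}g_j$ is the coefficient of $g_\ell$ when $g_j$ is expanded in the basis $\mathcal B$.

By Fischer's inequality, deleting the entries of $Q^\star$ between different classes does not decrease $f$. It also preserves the trace and membership in $\mathcal Q^\circ$. Each diagonal block is then optimal for its class, given its trace. An elementary matrix of a class is elementary for the whole family, as one sees by adding bases of the other classes to $\mathcal B$.

We may thus assume that there is a single class. If it has no feedback antenna, $Q^\star$ is diagonal and we are done. Assume that it has one.

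*Step 2: For a fixed feedback antenna $\ell$, the vectors $v$ of Definition 3 span $\mathbb R^r$.* Suppose that $x\ne0$ is orthogonal to all of them, and add $x$ to the family of columns. Since the columns span $\mathbb R^r$, the vector $x$ shares a circuit with one of them. By transitivity, it shares a circuit with $g_\ell$.

Remove $x$ from that circuit and extend the rest to a basis $\mathcal B$ of original columns. In this basis $x$ has a nonzero coefficient on $g_\ell$. So $v^{\mathsf T}x\ne0$ for the corresponding $v$, a contradiction.

*Step 3: Changing one row.* Since $\Phi^2=\Phi$, inverses of elementary matrices are elementary. Their finite products thus form a group $\mathcal G$. For a feedback antenna $\ell$, write $L(y)=I+e_\ell y^{\mathsf T}G$. Then
$$L(y)L(y')=L\big(y+(1+y^{\mathsf T}g_\ell)y'\big),\qquad\det L(y)=1+y^{\mathsf T}g_\ell.\tag{16}$$
We claim that every invertible $L(y)$ lies in $\mathcal G$.

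Choose a basis $v_1,\dots,v_r$ among the vectors of Step 2. For $\beta\ne-1$,
$$L(\beta v_i)\,L\Big(\frac{-\beta}{1+\beta}v_1\Big)=L\big(\beta(v_i-v_1)\big).$$
The differences $v_i-v_1$ span $g_\ell^\perp$, and on this subspace (16) reduces to $L(y)L(y')=L(y+y')$. Hence $L(y)\in\mathcal G$ for all $y\perp g_\ell$; the excluded coefficient $-1$ is obtained as a sum of two halves.

For general $y$ with $\beta=y^{\mathsf T}g_\ell\ne-1$, we have $L(y)=L(y-\beta v_1)L(\beta v_1)$. This proves the claim.

*Step 4: Changing several rows.* Let $D$ have $r$ columns and one row per antenna, with nonzero rows only at feedback antennas. We claim that $I+DG\in\mathcal G$ whenever this matrix is invertible.

Suppose that $D'=D+e_\ell d^{\mathsf T}$, and that $I+DG$ and $I+D'G$ are both invertible. By Step 3,
$$(I+D'G)(I+DG)^{-1}=I+e_\ell d^{\mathsf T}(I+GD)^{-1}G\in\mathcal G.$$
It thus suffices to pass from $0$ to $D$ by single-row changes that preserve invertibility.

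Move from each of $0$ and $D$ to a common matrix $D'$, replacing the feedback rows one at a time. Each determinant along the way is a polynomial in $D'$. It is nonzero at $D'=0$ on the first path, and at $D'=D$ on the second. Some $D'$ therefore makes all of these determinants nonzero, and the claim follows.

*Step 5: The form of a maximizer.* Let $X\sim\mathcal N(0,Q^\star)$, $Y=GX$, and $\Sigma=\operatorname{Cov}(Y)\succ0$. Split $X=(X_{\rm f},X_{\rm n})$ and $G=(G_{\rm f},G_{\rm n})$ into feedback and non-feedback antennas.

By scaling, $\operatorname{tr}Q^\star=1$, and $Q^\star$ maximizes $f(Q)-\frac r2\log\operatorname{tr}Q$ over $\mathcal Q^\circ$. For any matrix $T$, replacing $X_{\rm f}$ by $X_{\rm f}+\tau TX$ keeps the covariance in $\mathcal Q^\circ$. Differentiating at $\tau=0$ gives
$$\mathbf E\big[(G_{\rm f}^{\mathsf T}\Sigma^{-1}Y-rX_{\rm f})^{\mathsf T}TX\big]=0.$$
Choose $T$ so that $TX$ equals the vector in parentheses. This shows that $X_{\rm f}=G_{\rm f}^{\mathsf T}\Sigma^{-1}Y/r$.

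Both $X_{\rm f}$ and $W=G_{\rm n}X_{\rm n}=Y-G_{\rm f}X_{\rm f}$ are thus linear functions of $Y$. Let $\mathcal W$ be the range of $\operatorname{Cov}(W)$, and let $q=r-\dim\mathcal W$. Then $Y$, and hence $X_{\rm f}$, is a linear function of $W$ and of a standard Gaussian vector $\xi\in\mathbb R^q$ that is independent of $W$.

In this expression for $X_{\rm f}$, replace $\xi$ by a copy that is independent of all of $X_{\rm n}$. The laws of $(X_{\rm f},W)$ and of $X_{\rm n}$ do not change, so $\operatorname{Cov}(X)$ is still a maximizer.

Since $\Sigma\succ0$, the space $\mathcal W$ and the columns of $G_{\rm f}$ together span $\mathbb R^r$. Choose feedback antennas $\ell_1,\dots,\ell_q$ whose columns span a complement of $\mathcal W$. Define
$$V=(0,X_{\rm n})+\sum_{k=1}^q\xi_ke_{\ell_k}.$$
Its covariance $Q_0$ is diagonal, and $f(Q_0)$ is finite.

The vector $GV=W+\sum_k\xi_kg_{\ell_k}$ determines $(W,\xi)$ linearly. The difference $X-V$ is a linear function of $(W,\xi)$ supported on feedback antennas. Hence $X=(I+DG)V$ for a matrix $D$ as in Step 4.

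Finally, $GX=(I+GD)GV$ has a nonsingular covariance, so $\det(I+DG)=\det(I+GD)\ne0$. By Step 4, $L=I+DG$ lies in $\mathcal G$, and $\operatorname{Cov}(X)=LQ_0L^{\mathsf T}$. ∎

### E. Proof of Theorem 2

Put $\beta=a/b$ and $\gamma=1+\beta$.

*Proof of (7).* Take any inner code with $\operatorname{tr}\Gamma\le P$. The matrix $B=G^{\rm B}D$ is strictly lower triangular of size $\eta\times\eta$. Write $G^{\rm B}V=S_1+S_2$, where $S_1$ comes from the users in $\mathcal F$ and $S_2$ from the others. Let $\Sigma_1,\Sigma_2$ be their covariances.

The two groups contribute $S_1+B(S_1+S_2+Z)$ and $S_2$ to the output. By the Cauchy–Schwarz inequality and the independence of the users without feedback,
$$\frac1a\operatorname{tr}\big((I+B)\Sigma_1(I+B)^{\mathsf T}\big)+\frac1a\operatorname{tr}\big(B(I+\Sigma_2)B^{\mathsf T}\big)+\frac1b\operatorname{tr}\Sigma_2\le\eta P.\tag{17}$$
Because $\det(I+B)=1$,
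$$\rho(\mathcal K)=\frac1{2\eta}\log\det\Sigma_Y,\qquad\Sigma_Y=(I+B)(I+\Sigma_1+\Sigma_2)(I+B)^{\mathsf T}.\tag{18}$$

Let $E=B-\beta I$, and let $x_1,\dots,x_\eta$ be the eigenvalues of $E^{\mathsf T}E$. Strict triangularity and (17) give
$$\frac1\eta\sum_k\log x_k=\log\beta^2,\qquad\frac1\eta\sum_kx_k=\frac{\|B\|_F^2}\eta+\beta^2\le aP+\beta^2.\tag{19}$$

Fix $\theta\in(0,1)$. Let $\Theta$ be the symmetric matrix with the eigenvectors of $E^{\mathsf T}E$ and the eigenvalues $\min\{1-\theta,\ \theta\sqrt{x_k}/\gamma\}$. Since $I+B=E+\gamma I$, in operator norm
$$\|\Theta(I+B)E^{-1}\|\le\|\Theta\|+\gamma\|\Theta E^{-1}\|\le1.$$
Equivalently, $(I+B)^{\mathsf T}\Theta^2(I+B)\preceq E^{\mathsf T}E$.

Set $\Omega=\frac1{a+b}\big(I+\frac ba\Theta^2\big)$. Then $\Omega\preceq I/a$, and
$$(I+B)^{\mathsf T}\Omega(I+B)\preceq\frac{(I+B)^{\mathsf T}(I+B)+\frac baE^{\mathsf T}E}{a+b}=\frac{B^{\mathsf T}B}a+\frac Ib.$$
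Together with (17), these bounds give $\operatorname{tr}(\Omega\Sigma_Y)\le\eta(P+1/b)$. The arithmetic-geometric mean inequality then yields
$$2\rho(\mathcal K)\le\log\big((a+b)(P+1/b)\big)-\frac1\eta\sum_k\psi(x_k),\tag{20}$$
where
$$\psi(x)=\log\Big(1+\frac ba\min\{(1-\theta)^2,\ \theta^2x/\gamma^2\}\Big).$$

The function $\psi$ is concave, vanishes at zero, and is eventually equal to $\psi_\infty=\log(1+\frac ba(1-\theta)^2)$. Hence $\psi(x)\ge\min\{c_0x,\psi_\infty\}$ for some $c_0>0$ that depends only on $a,b,\theta$.

Put $\tau=\psi_\infty/(\log P+2\log\log P)$. For large $P$, we have $\tau\log(c_0P/\tau)\le\psi_\infty$. The inequality $\log y\le y$ then gives, for all $x>0$, both
$$\tau\log\frac{c_0x}\tau\le c_0x\qquad\text{and}\qquad\tau\log\frac{c_0x}\tau\le\psi_\infty+\frac{\tau x}P.$$
Thus $\psi(x)\ge\tau\log(c_0x/\tau)-\tau x/P$. By (19),
$$\frac1\eta\sum_k\psi(x_k)\ge\tau\log\frac{c_0\beta^2}\tau-\tau\Big(a+\frac{\beta^2}P\Big)=(\psi_\infty+o(1))\,\delta_P.$$
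This bound is uniform over all inner codes. The first term on the right of (20) is $2U(P)+O(1/P)$. Applying Proposition 1 and then letting $\theta\to0$ proves (7).

*Proof of (8).* Let $|\mathcal F|=1$. Use only the feedback user and the strongest other user, each beamforming along its channel vector. Every triple $(B,\Sigma_1,\Sigma_2)$ with $B$ strictly lower triangular is then realized by an inner code whose energy equals the left side of (17). Both (17) and (18) are invariant under a common orthogonal change of basis. So any nilpotent $B$ is allowed.

Fix $\theta\in(0,1)$. Take $\eta=m=\lfloor(1-\theta)/\delta_P\rfloor$, and take $B=N$ from (1) with $\epsilon=(\log P)^{-1/2}$. Note 1(a) gives $\|N\|_F^2\le P^{1-\theta+o(1)}$. With $p=(a+b)P$, choose the covariances by
$$\Sigma_2=\frac p{\gamma^2}(I-e_me_m^{\mathsf T}),\qquad(I+N)\Sigma_1(I+N)^{\mathsf T}=aP\,e_me_m^{\mathsf T}.$$
Since $Ne_k=\beta e_k+\epsilon e_{k+1}$ for $k<m$, the energy is
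$$P+(m-1)\frac p{\gamma^2}\Big(\frac{\beta^2+\epsilon^2}a+\frac1b\Big)+\frac{\|N\|_F^2}a=mP\big(1+O(1/\log P)\big).$$

Moreover $\Sigma_Y\succeq TT^{\mathsf T}$, where $T$ has the columns $\sqrt p\,(e_k+\frac\epsilon\gamma e_{k+1})$ for $k<m$ and the last column $\sqrt{aP}\,e_m$. This matrix is triangular, so $\det\Sigma_Y\ge p^{m-1}aP$. Therefore
$$\rho(\mathcal K)\ge\frac12\log p-\frac1{2m}\log\Big(1+\frac ba\Big).$$
Scaling $\Sigma_1$ and $\Sigma_2$ by $1-O(1/\log P)$ meets the power constraint and costs $O(1/\log P)=o(\delta_P)$ in rate. Letting $\theta\to0$ and using (7) proves (8). ∎

## Appendix: Proofs of Auxiliary Results

### A. Proof of Note 1

Choose $u$ so that $J+\epsilon^{-1}ue_m^{\mathsf T}$ is the companion matrix of $(x+\beta/\epsilon)^m$. All eigenvalues of $N$ are then zero. The absolute values of the coefficients of this polynomial sum to $(1+|\beta|/\epsilon)^m$, which bounds $\|u\|$. Schur triangularization completes (a).

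For (b), the singular values of $\gamma I+\epsilon J$ lie within $\epsilon$ of $|\gamma|$. The matrix $I+N$ differs from it by rank at most one. Hence
$$\big|\sigma_k-|\gamma|\big|\le1/m\qquad\text{for }1<k<m.$$
Since $\prod_k\sigma_k=\det(I+N)=1$, the first claim in (3) follows. The second follows from (a).

Let $\Pi_0$ be the orthogonal projector onto the span of $w_2,\dots,w_{m-1}$. The matrix
$$ue_m^{\mathsf T}\Pi_0=(I+N)\Pi_0-(\gamma I+\epsilon J)\Pi_0$$
has rank at most one and operator norm at most $2(|\gamma|+\epsilon)$. Its trace is therefore $O(1)$. Also $|\epsilon\operatorname{tr}(J\Pi_0)|\le1$. Thus
$$\sum_{k=2}^{m-1}\alpha_k=\operatorname{tr}(N\Pi_0)=m\beta+O(1).$$
Summing $\|Nw_k\|^2=\sigma_k^2-1-2\alpha_k$ over $1<k<m$ gives the second claim in (2). ∎

### B. Proof of Corollary 1

The capacity $C_{\rm coop}$ is given by (6) without the constraint (5). By Theorem 1 and (10), the gap converges to the difference between the maxima of $f$ without and with that constraint.

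Let the $r$ columns of $T$ be an orthonormal basis of the column space of $H$. Up to a constant, $f(Q)=\frac12\log\det(T^{\mathsf T}QT)$. For $Q\succeq0$ with $\operatorname{tr}Q\le1$, this determinant is at most $r^{-r}$, with equality exactly when $T^{\mathsf T}QT=I/r$. In that case the trace is exhausted, which forces $Q=\Pi/r$.

The limit is thus zero exactly when $\Pi$ satisfies (5), that is, when no edge joins two users outside $\mathcal F$. ∎
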